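# Three Communities Make Multi-layer Network Embedding Tractable at the Statistical Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor-based latent space model (TLSM) describes a network with $n$ vertices and $M$ layers by $(n+M)R$ parameters, where $R$ is the embedding dimension. Its likelihood theory needs little more than one edge per parameter, but applies to an estimator that is not known to be computable. We close this gap for Gaussian mixture embeddings with small logits and at least three communities whose centers are in general position. A spectral algorithm recovers the communities exactly, and estimates the embedding and the network at the information-theoretic sparsity, up to a constant factor. The dimension $R$ may be as large as $\min\{n,M\}/\mathrm{polylog}(n)$. If the community centers are removed and $M\le n$, low-degree polynomials need about $\sqrt M$ times as many edges. The main tool is a version of Jennrich's algorithm with complex slices and complex random weights, which decomposes three slices of rank $R$ from nearly $R$ samples.

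## 1 Introduction

A multi-layer network records several kinds of relation on one set of vertices. When each layer is sparse, the layers must be pooled. The TLSM of [1] pools them through a CP decomposition of the tensor of logits. It lets vertices in one community have different embeddings, lets layer effects have either sign, and lets $R$ diverge.

The consistency theory in [1] holds once the sparsity factor $s_n$ exceeds $R\log n/(n\min\{n,M\})$. It requires a point whose penalized likelihood is nearly as good as that of the truth, whereas the algorithm in [1] is only guaranteed to reach a stationary point. There is evidence that this gap cannot always be closed. With layer effects of either sign, efficient methods appear to need $s_n$ of order at least $1/(n\sqrt M)$, even for $R=1$ [12].

This paper shows that community structure itself removes the obstruction, for dimensions almost up to $\min\{n,M\}$. Summing the adjacency tensor over one community gives a vertex-by-layer matrix with the same factors as the tensor. Three communities give three such matrices, and three are enough to find every coordinate of the embedding but a vanishing fraction.

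We make three contributions. First, we give a polynomial-time estimator that is consistent exactly when consistent estimation is statistically possible (Theorems 1 and 2). Second, we prove that random complex weights cancel the bias incurred by inverting a sample average of matrices (Proposition 1). This lets us separate eigenvalues whose spacing is far below the operator norm of the noise. Third, we show that the same model without community centers is hard for low-degree polynomials (Theorem 3).

Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the appendices.

### 1.1 Related work

For multi-layer block models with arbitrary layer effects, bias-adjusted spectral clustering works at sparsity about $1/(n\sqrt M)$ [11], and a low-degree lower bound matches this [12]. The corresponding barrier for completing an $n\times n\times n$ tensor is $n^{3/2}$ entries [3]. Spectral and gradient methods reach it up to logarithms and powers of the rank [13, 5]. For large rank and a number of observations proportional to the number of parameters, [6] gives non-rigorous predictions.

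It is known that factors with nonzero means can help. Yu and Xi [19] contract a tensor against known weight vectors, and complete tensors of bounded rank from $n^{1+\delta}$ entries. Zhou and Zhu [20] estimate nonnegative rank-one tensors optimally from their marginals. Our contraction step is the same idea, with weights learned from the network. Contraction readily gives the span of the factors. When $R$ grows, the difficulty is to find the factors within that span, since an unstructured core has $R^3$ parameters. To our knowledge, no earlier polynomial-time guarantee for uniformly sampled data reaches the parameter count at polynomially growing rank.

Jennrich's algorithm [10] finds CP factors by diagonalizing a pencil of two slices, and is known to be unstable [4]. Vempala and Xiao [18] improve its sample complexity by recursive splitting, which needs a large supply of slices. Three earlier ideas are related to our method. Asymmetric noise reduces eigenvalue bias [7]. Complex diagonal entries favor localized eigenvectors [8]. Imaginary pseudo-errors cancel bias in measurement error models [16].

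### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^p}$ for moment norms. The symbol $*$ is the entrywise product, $1_r$ is the $r$-th basis vector, and $\mathrm i=\sqrt{-1}$. Transposition does not conjugate. Rows of matrices are treated as column vectors, and $n_*=\min\{n,M\}$.

Constants $c,C>0$ depend only on the constant $C_1$ below. We write $\tilde O(x)$ for a quantity bounded by $C(\log n)^a x$, where $a$ is an absolute constant. An event is *overwhelming* if it fails with probability smaller than every power of $1/n$.

## 2 Embedding by community contraction

### 2.1 Tensor-based latent space model

Let $g(x)=1/(1+e^{-x})$ and $0<s_n\le1$. For $i\le j\in[n]$ and $m\in[M]$, the adjacency tensor $\mathcal A$ has conditionally independent entries

$$a_{ijm}=a_{jim}\sim\mathrm{Bernoulli}\big(s_n g(\theta_{ijm})\big),\qquad \theta_{ijm}=\frac{\tau}{\sqrt R}\sum_{r=1}^R\alpha_{ir}\alpha_{jr}\beta_{mr}.\tag{1}$$

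Denote the tensor of logits by $\Theta=\Theta(\alpha,\beta)$. As in the simulations of [1], the embedding is a Gaussian mixture:

$$\alpha_i=c_{\psi_i}+e_i,\qquad e_i\sim N(0,I_R),\qquad \beta_m\sim N(0,I_R),\tag{2}$$

with all these variables independent. The labels $\psi_i\in[K]$ are fixed and unknown, and so define unknown communities $N_k=\{i:\psi_i=k\}$. The centers $c_k$ are also unknown.

**Assumption A.** *There are $K\ge3$ communities, each of size at least $n/C_1$. The entries $c_{kr}$ are independent, have densities bounded by $C_1$, and satisfy $1/C_1\le|c_{kr}|\le C_1$. The number $\nu=R^{-1}\sum_r\mathbb Ec_{kr}^2$ does not depend on $k$.*

**Assumption B.** *We have $M\le n^{C_1}$ and, for a sufficiently large absolute constant $C_0$,*

$$\varepsilon:=\tau+\sqrt{R/n_*}+R^{-1/2}\le(\log n)^{-C_0}.$$

Assumption A is a general position condition. For example, it holds after adding independent uniform noise of any small fixed width to arbitrary sign vectors, such as the centers used in [1].

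Assumption B makes the logits small, as the normalization of [1] does when $M$ is large. There the columns of $\beta$ have unit norm, which corresponds to $\tau^2=R/M$ for embeddings with entries of order one, and to $\tau^2\asymp1/(RM)$ for embeddings of bounded norm.

The signal strength is measured by

$$\kappa=\frac{s_n\tau^2\,n\,n_*}{R}.\tag{3}$$

Up to a constant, this is $\tau^2$ times the number of edges per parameter. We treat the scalars $s_n,\tau,\nu,C_1,R,K$ as known.

### 2.2 Complex-weighted pencil

For $J\subset[n]$, define the $n\times M$ matrix

$$F^J_{im}=\frac{4\sqrt R}{\tau s_n\sqrt M\,|J|}\sum_{j\in J}\Big(a_{ijm}-\frac{s_n}2\Big).$$

Put $B=\beta/\sqrt M$ and $D_l=\mathrm{diag}(c_l)$. If $J\subset N_l$, the leading term of $F^J$ is $\alpha D_lB^T$. After compression to $R\times R$ matrices, the noise has entries of order $n^{-1/2}$ and operator norm of order $\sqrt{R/n}$.

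A real pencil of two such slices has eigenvalues spaced $1/R$ apart. We use three slices to place the eigenvalues in the plane:

$$\lambda_r=(c_{2r}+\mathrm ic_{3r})/c_{1r}.$$

Their spacing is now about $R^{-1/2}$. This exceeds the entrywise noise, but is below its operator norm once $R\gg\sqrt n$. To make the entrywise level the relevant one, we weight each sample by an independent copy of

$$\omega=2e^{\mathrm i\phi},\qquad \phi\text{ having density }\frac{1+\cos\phi}{2\pi}\text{ on }[-\pi,\pi].$$

We have $\mathbb E\omega=1$ and $\mathbb E\omega^q=0$ for all $q\ge2$. Expanding a geometric series gives

$$\mathbb E\,\frac{\omega}{1+\omega\zeta}=1\qquad\text{whenever }|\zeta|<\tfrac12.\tag{4}$$

### 2.3 Spectral algorithm

For a matrix $V$ with $M$ rows, let $V^\circ$ be obtained by setting to zero every row of squared norm greater than $R\log n/M$.

*Step 1 (communities).* Split the vertices at random into four equal parts. Let $S$ be the union of two parts, and let $I,J$ be the other two. Let $U$ hold the top $K$ right singular vectors of the rows $I$ of $F^J$. Cluster the points $(U^\circ)^TF^J_i$, $i\in S$, into $K$ groups by single linkage. Do this for all six choices of $S$ and merge overlapping groups. Number the resulting communities by their smallest vertices, and use them as $N_1,\dots,N_K$ below.

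*Step 2 (layer weights).* Split $N_1$ into four equal parts $I_0,I_1,I_2,J_1$, and put $J_2=N_2$, $J_3=N_3$. With $Z\sim N(0,1)$, let $G(b)=\mathbb Eg(b+\tau\sqrt{1+2\nu}\,Z)$. For $l\le3$, set

$$\hat p_{lm}=\frac{\sum_{i\in I_0,j\in J_l}a_{ijm}}{s_n|I_0||J_l|},\qquad w_{lm}=4G'\big(G^{-1}(\hat p_{lm})\big).$$

Divide $I_1$ and $I_2$ into disjoint pairs. Each pair $(i,i')$ has three *profiles* $Y^1,Y^2,Y^3\in\mathbb R^M$, given by

$$Y^l_m=\frac{F^{J_l}_{im}-F^{J_l}_{i'm}}{\sqrt2\,w_{lm}}.$$

*Step 3 (subspace).* Let $V$ hold the top $R$ right singular vectors of the matrix whose rows are the profiles $Y^1$ of the pairs in $I_1$. Split the layers into halves $\mathcal M_1,\mathcal M_2$. Let $V_h$ be $V^\circ$ with the rows outside $\mathcal M_h$ set to zero.

*Step 4 (coordinates).* Give each pair in $I_2$ its own weight $\omega$. Let $\hat T_l$ be the average of $\omega\,(V_1^TY^1)(V_2^TY^l)^T$ over these pairs, and form

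$$\hat N=\hat T_1^{-1}(\hat T_2+\mathrm i\hat T_3).$$

For each simple eigenvalue of $\hat N$, with eigenvector $a$, take a real unit vector closest to the line $\mathbb CVa$. Add arbitrary unit vectors if there are fewer than $R$. Let $\hat B=(\hat b_1,\dots,\hat b_R)$ be the matrix with orthonormal columns nearest to these vectors in Frobenius norm.

*Step 5 (embedding).* Obtain $W^l$, for $l\le K$, from $F^{N_l}/\sqrt n$ by centering each column within each community. Set

$$f_r=\frac{W^1\hat b_r}{\|W^1\hat b_r\|},\qquad \hat c_{lr}=f_r^TW^l\hat b_r,\qquad \hat\sigma_r=\operatorname{sign}\sum_{i\in N_2,\,j\in N_3,\,m}a_{ijm}f_{ri}f_{rj}\hat b_{rm},$$

and clip $\hat c_{lr}$ to $[-C_1,C_1]$. Output $\hat\alpha_{ir}=\hat c_{\psi_ir}+\sqrt n\,\hat\sigma_rf_{ri}$ and $\hat\beta_{mr}=\sqrt M\,\hat\sigma_r\hat b_{rm}$.

*Step 6 (network).* Let $\mathcal K$ be the orthogonal projection that averages each layer over each block $N_k\times N_l$. Output

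$$\hat\Theta=(\mathrm{Id}-\mathcal K)\,\Theta(\hat\alpha,\hat\beta)+\mathcal K\,(4\mathcal A/s_n-2).$$

Equal parts are equal up to rounding, and undefined quantities are assigned arbitrary admissible values. Apart from sums and clustering, the algorithm uses a bounded number of matrix decompositions, so it runs in polynomial time.

## 3 Asymptotic theory

### 3.1 Consistency in estimating $\Theta$

The analysis of Step 4 rests on the following inequality, which does not involve networks.

**Proposition 1.** *Let $(x_k,y_k)$, $k\le N$, be independent copies of a pair $(x,y)$ in $\mathbb C^R\times\mathbb C^R$. Suppose that*

$$\|a^Tx\|_{L^p}\le pL\|a\|\quad\text{and}\quad\|a^Ty\|_{L^p}\le pL\|a\|\qquad\text{for all }a\in\mathbb C^R,\ p\ge2.$$

*Suppose that $T=\mathbb Exy^T$ is invertible, and put $\Phi=\|T^{-1}\|_F$ and $\delta=L^2\Phi/\sqrt N$. Let $\hat T=N^{-1}\sum_k\omega_kx_ky_k^T$, with independent weights as in Section 2.2. If $\delta\le(\log N)^{-2}$, then for each $0<t\le1$, with probability at least $1-C\delta^2/t^2$, the matrix $\hat T$ is invertible and*

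$$\|\hat T^{-1}-T^{-1}\|_F\le t\Phi.$$

The vectors $x$ and $y$ may be arbitrarily dependent. The usual perturbation bound needs $\|T^{-1}\|\,\|\hat T-T\|<1$. In our application that product may be nearly $\sqrt n$.

**Theorem 1.** *Suppose that Assumptions A and B hold.*

*(a) There is a constant $\kappa_0$, depending only on $C_1$, such that for $\kappa\ge\kappa_0$, with probability tending to one,*

$$\frac{\|\hat\Theta-\Theta\|_F^2}{\tau^2n^2M}+\min_{\Pi,\Sigma}\left\{\frac{\|\hat\alpha\Pi\Sigma-\alpha\|_F^2}{nR}+\frac{\|\hat\beta\Pi-\beta\|_F^2}{MR}\right\}\le\frac C\kappa+o(1).$$

*Here $\Pi$ ranges over permutation matrices and $\Sigma$ over diagonal sign matrices.*

*(b) For every $\kappa>0$, every estimator $\tilde\Theta$ satisfies*

$$\frac{\mathbb E\|\tilde\Theta-\Theta\|_F^2}{\tau^2n^2M}\ge\frac c{1+\kappa}.$$

The minimum in (a) is over symmetries of (1), so the algorithm recovers the individual coordinates, with no rotational ambiguity. After $\hat\Theta$ is projected onto a Frobenius ball of radius $C\tau n\sqrt M$, its error bound also holds in expectation, because $\|\Theta\|_F/(\tau n\sqrt M)$ is bounded with probability tending to one and has bounded fourth moment.

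Consequently, consistent estimation is possible if and only if $\kappa\to\infty$, and it is then possible in polynomial time. For each fixed $\kappa\ge\kappa_0$, the error is optimal up to a constant factor.

### 3.2 Consistency in community detection

**Theorem 2.** *Under Assumptions A and B, if $\kappa\ge1$, then Step 1 returns the true partition with overwhelming probability.*

The next result shows what happens when there are no communities to detect.

**Theorem 3.** *Consider (1) and (2) with all centers equal to zero, under Assumption B. Suppose that*

$$s_n\tau^2\le\frac{R}{2n\sqrt M\,(D+1)^{12}(\log n)^6}.$$

*Then every polynomial $f$ of degree at most $D$ satisfies $\mathbb E(f(\mathcal A)-\theta_{121})^2\ge(1-o(1))\,\mathbb E\theta_{121}^2$.*

Theorem 3 applies the cumulant method of Schramm and Wein [15]. See [9] for sharp results of this kind in tensor PCA. Like all low-degree bounds, it is evidence of hardness rather than a bound on every efficient algorithm.

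As an example, take $M\le n$ and the normalization $\tau^2=R/M$ of the simulations in [1]. Then $\kappa=ns_n$. With three communities, the algorithm is consistent as soon as the degree per layer diverges, however slowly. With no communities, polynomials of polylogarithmic degree fail until that degree reaches $\sqrt M/\mathrm{polylog}(n)$.

For a sparser example, take $M=n$, $R=n^{0.9}$ and $\tau=1/\mathrm{polylog}(n)$. Up to logarithms, the algorithm needs $n^{1.9}$ edges, while the barrier in Theorem 3 is at $n^{2.4}$ edges.

## 4 Conclusions

For Gaussian mixture embeddings with small logits and three or more generic communities, the TLSM has no gap between its statistical and computational sparsity thresholds. This holds for dimensions almost up to $\min\{n,M\}$. It gives a computational reason for treating community detection and embedding together.

The results do not cover logits of constant size, two communities, or exact sign centers with $K$ fixed. They concern a new algorithm, and do not show that the projected gradient method of [1] succeeds. The case $R>\min\{n,M\}$ is also open.

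## References

[1] Anonymous. Structure-preserving embedding of multi-layer networks. Manuscript.

[2] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[3] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[4] C. Beltrán, P. Breiding, and N. Vannieuwenhoven. Pencil-based algorithms for tensor rank decomposition are not stable. *SIAM J. Matrix Anal. Appl.*, 2019.

[5] C. Cai, G. Li, H. V. Poor, and Y. Chen. Nonconvex low-rank tensor completion from noisy data. *NeurIPS*, 2019.

[6] A. G. Cavaliere, R. Nagasawa, S. Yokoi, T. Obuchi, and H. Yoshino. Graphical model for factorization and completion of relatively high rank tensors by sparse sampling. arXiv:2510.17886.

[7] Y. Chen, C. Cheng, and J. Fan. Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Ann. Statist.*, 2021.

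[8] G. De Tomasi and I. M. Khaymovich. Non-Hermitian Rosenzweig–Porter random-matrix ensemble: obstruction to the fractal phase. *Phys. Rev. B*, 2022.

[9] D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

[10] R. A. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 1970.

[11] J. Lei and K. Z. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.*, 2023.

[12] J. Lei, A. R. Zhang, and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.

[13] A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 2018.

[14] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[15] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

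[16] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[18] S. Vempala and Y. Xiao. Max vs min: tensor decomposition and ICA with nearly linear sample complexity. *COLT*, 2015.

[19] C. L. Yu and X. Xi. Tensor completion with nearly linear samples given weak side information. *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.

[20] Z. Zhou and Y. Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520.

## Appendix A: Proof of Proposition 1

We may assume that $\delta$ is below a small absolute constant. The moment hypothesis gives $\|T\|\le4L^2$, and hence $\sqrt R=\|TT^{-1}\|_F\le4L^2\Phi$. By the Minkowski and Cauchy–Schwarz inequalities, every fixed matrix $X$ satisfies

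$$\mathbb E\|Xxy^TX\|_F^2\le CL^4\|X\|_F^4.\tag{5}$$

Expanding $X$ in its singular value decomposition also gives

$$\|y^TXx\|_{L^p}\le4p^2L^2\sqrt R\,\|X\|_F.\tag{6}$$

We replace the $N$ copies of $T/N$ by samples, one at a time. Start with $X_0=T^{-1}$. Given $X=X_{k-1}$, set $X_k=X$ if $\|X-X_0\|_F>\Phi$. Otherwise put

$$X'=(X^{-1}-T/N)^{-1},\qquad\zeta=\frac{y_k^TX'x_k}N,\qquad X_k=X'-\frac{\omega_k\mathbf 1\{|\zeta|\le1/4\}}{N(1+\omega_k\zeta)}X'x_ky_k^TX'.$$

Since $\|X\|\|T\|/N\le8\delta/\sqrt N$, the matrix $X'$ exists. The Neumann series gives

$$\|X'-X\|_F\le\frac{C\Phi\delta}{\sqrt N},\qquad\Big\|X'-X-\frac{X'TX'}N\Big\|_F\le\frac{C\Phi\delta^2}N.\tag{7}$$

When the indicator is one, the Sherman–Morrison formula gives $X_k^{-1}=X_{k-1}^{-1}+(\omega_kx_ky_k^T-T)/N$.

Condition on the first $k-1$ steps. By (6), $\|\zeta\|_{L^p}\le Cp^2\delta^2$. Markov's inequality with $p=c/\delta$ shows that the indicator vanishes with probability at most $e^{-c/\delta}$. As $\zeta$ does not depend on $\omega_k$, identity (4) gives

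$$\mathbb E(X_k-X)=X'-X-\frac{X'TX'}N+\frac1N\mathbb E\big[\mathbf 1\{|\zeta|>1/4\}X'x_ky_k^TX'\big].$$

By (5), the last term has Frobenius norm at most $C\Phi\delta N^{-1/2}e^{-c/(2\delta)}$. Since $N\le\exp(\delta^{-1/2})$, this is at most $C\Phi\delta^2/N$. By (7), the whole conditional mean is therefore at most $C\Phi\delta^2/N$ in norm. By (5) and (7), the conditional second moment of $\|X_k-X\|_F$ is at most $C\Phi^2\delta^2/N$.

Summing the conditional means and the orthogonal martingale differences gives $\mathbb E\|X_N-X_0\|_F^2\le C\Phi^2\delta^2$. The probability that some indicator vanishes is at most $Ne^{-c/\delta}\le C\delta^2$. If none vanishes and $\|X_N-X_0\|_F\le t\Phi$, then the process never stopped, and $X_N=\hat T^{-1}$. Markov's inequality completes the proof. ∎

## Appendix B: Auxiliary lemmas

Throughout this appendix, Assumptions A and B hold and $\kappa\ge1$. Only finitely many bounds of the form $\tilde O(\varepsilon)$ occur. We choose $C_0$ last, so that all of them are $o((\log n)^{-2})$.

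Let $E$ have rows $e_i$, and let $\bar\alpha_J$ be the average of $\alpha_j$ over $J$. Standard Gaussian tail and singular value bounds give the following with overwhelming probability.

- All entries of $\alpha$ and $\beta$ are $\tilde O(1)$, and all logits are $\tilde O(\tau)$.
- On any fixed set of at least $cn$ vertices or $cM$ layers, the empirical second moment matrix of the $e_i$ or the $\beta_m$ is $I+O(\varepsilon)$ in operator norm. Averages of $e_{jr}$ over such a vertex set are $\tilde O(n^{-1/2})$.
- Every submatrix of $B$ with at most $M/\log n$ rows has norm $o(1)$. This is a union bound over $e^{o(M)}$ sets of rows.

We use two matrix inequalities, for dimensions polynomial in $n$.

**(M1)** If a matrix with at most $d$ rows and columns has independent centered entries, of variance at most $\sigma^2$ and size at most $H$, then its norm is at most $C\sigma\sqrt d+\tilde O(H)$ with overwhelming probability [2].

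**(M2)** If independent centered matrices $Z_k$ have norm at most $H$, and both $\|\sum\mathbb EZ_kZ_k^*\|$ and $\|\sum\mathbb EZ_k^*Z_k\|$ are at most $\sigma^2$, then $\|\sum Z_k\|=\tilde O(\sigma+H)$ with overwhelming probability [17].

When the bound $H$ holds only with overwhelming probability, we truncate first. In our applications this changes the means by less than any power of $1/n$, relative to $H$.

**Lemma 1.** *Fix $J$ with $|J|\ge cn$, and let $\Xi=F^J-\mathbb E[F^J\mid\alpha,\beta]$. With overwhelming probability,*

$$F^J=\alpha\,\mathrm{diag}(\bar\alpha_J)B^T+\mathcal N+\Xi,\qquad\max_{i,m}|\mathcal N_{im}|=\tilde O\big(\tau^2\sqrt{R/M}\big),\qquad\|\Xi\|\le C\sqrt{n/\kappa}.$$

*Moreover, fix $t$ with $\|t\|\le1$ and $\|t\|_\infty^2\le R\log n/M$. Conditionally on any $\alpha,\beta$, we have $\|t^T\Xi_i\|_{L^p}\le Cp$ for all $p\ge2$.*

*Proof.* The bound on $\mathcal N$ follows from $|g(x)-\frac12-\frac x4|\le|x|^3$.

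Given $\alpha,\beta$, each $\Xi_{im}$ is a sum of independent centered terms. By (3), its variance is at most $Cn_*/(\kappa M)$, and each term has size at most $C\tau\kappa^{-1}\sqrt{n_*/R}$. Bernstein's inequality gives the last claim. It also bounds all entries by $\tilde O(\kappa^{-1/2}+\tau\kappa^{-1}\sqrt{n/R})$.

Split each sum into the parts $j\le i$ and $j>i$. This writes $\Xi$ as a sum of two matrices with independent entries obeying the same bounds. Apply (M1) to each, using $n_*\max\{n,M\}=nM$. ∎

In the next two lemmas, Step 2 is run with the true communities. For $j\in J_l$, define

$$u_{jm}=\tau R^{-1/2}\alpha_j*\beta_m,\qquad\dot g_{jm}=\mathbb E_e\,g'\big((c_1+e)^Tu_{jm}\big),\qquad e\sim N(0,I_R).$$

**Lemma 2.** *With overwhelming probability, for all $l\le3$ and all $m,r$,*

$$w_{lm}=1+\tilde O(\varepsilon),\qquad\frac4{w_{lm}|J_l|}\sum_{j\in J_l}\dot g_{jm}\alpha_{jr}=c_{lr}+\tilde O(\varepsilon R^{-1/2}).$$

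*Proof.* Condition on the centers and on $\beta$, and take distinct $i\in N_1$ and $j\in N_l$. The logit $\theta=\theta_{ijm}$ is a sum of $R$ independent terms. Call its mean $b$. With overwhelming probability, $b=\tilde O(\tau)$ and its variance is

$$\frac{\tau^2}R\sum_r\beta_{mr}^2(1+c_{1r}^2+c_{lr}^2)=\tau^2(1+2\nu)+\tilde O(\tau^2R^{-1/2}).$$

The third absolute central moments of the terms sum to $\tilde O(\tau^3R^{-1/2})$. All derivatives of $g$ are bounded, so Lindeberg's replacement argument gives

$$\mathbb Eg(\theta)=G(b)+\tilde O(\varepsilon R^{-1/2}),\qquad\mathbb Eg'(\theta)=G'(b)+\tilde O(\varepsilon R^{-1/2}).$$

Apply bounded differences to the vertices and Bernstein's inequality to the edges. Since $n^2s_n\ge R/\tau^2$ and $n^{-1/2}\le\varepsilon R^{-1/2}$, we obtain

$$\hat p_{lm}-\mathbb Eg(\theta)=\tilde O\big(n^{-1/2}+(n^2s_n)^{-1/2}\big)=\tilde O(\varepsilon R^{-1/2}).$$

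The function $G'\circ G^{-1}$ is 1-Lipschitz, because $|g''|\le g'$. Hence $w_{lm}=4\mathbb Eg'(\theta)+\tilde O(\varepsilon R^{-1/2})$, which implies the first claim.

Gaussian integration by parts gives

$$\mathbb E[\dot g_{jm}\alpha_{jr}]=c_{lr}\mathbb Eg'(\theta)+\tau R^{-1/2}\beta_{mr}\mathbb E[g''(\theta)\alpha_{ir}].$$

The last term is $\tilde O(\tau R^{-1/2})$. The variables $\dot g_{jm}\alpha_{jr}$, $j\in J_l$, are independent and sub-Gaussian, so their average is within $\tilde O(n^{-1/2})$ of this mean. The second claim follows. ∎

Let $\mathcal F$ be generated by the centers, $\beta$, the embeddings of $I_0\cup J_1\cup J_2\cup J_3$, and the weights $w_{lm}$. Given $\mathcal F$, the triples of profiles of distinct pairs are independent and identically distributed. For the pair $(i,i')$, write

$$Y^l=BD_l\tilde e+\rho^l+\xi^l,\qquad\tilde e=(e_i-e_{i'})/\sqrt2,\tag{8}$$

where $\xi^l=Y^l-\mathbb E[Y^l\mid\mathcal F,e_i,e_{i'}]$. This defines $\rho^l$.

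**Lemma 3.** *On an overwhelming event in $\mathcal F$, the following hold conditionally on $\mathcal F$.*

*(a) For unit $t$ and $p\ge2$, we have $\|t^T\rho^l\|_{L^p}\le p\,\tilde O(\varepsilon)$ and $\big\|\|\rho^l\|\big\|_{L^p}\le p\,\tilde O(\varepsilon\sqrt R)$.*

*(b) The $\mathcal M_1\times\mathcal M_2$ block of $\mathbb E[Y^1(Y^l)^T]-BD_1D_lB^T$ has Frobenius norm $\tilde O(\varepsilon)$.*

*Proof.* With overwhelming probability, $\|u_{jm}\|$ and $|c_1^Tu_{jm}|$ are $\tilde O(\tau)$, and

$$|u_{jm}^Tu_{j'm'}|=\tilde O(\tau^2R^{-1/2})\qquad\text{whenever }m\ne m'.\tag{9}$$

For (9), note that the inner product is a centered Gaussian given everything except $\beta_{m'}$.

(a) The vector $\rho^l$ is centered, because exchanging $i$ and $i'$ reverses its sign. Put $\gamma_{jm}=4g'(\theta_{ijm})/w_{lm}-1$. Then

$$\sqrt2\,\nabla_{e_i}(t^T\rho^l)=\frac1{|J_l|}\sum_{j\in J_l}\alpha_j*B^T(t*\gamma_j)+(\bar\alpha_{J_l}-c_l)*B^Tt,$$

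and similarly for $e_{i'}$. By Lemma 2, $|\gamma_{jm}|\le C|\theta_{ijm}|+\tilde O(\varepsilon)$. The logits are Gaussian given $\mathcal F$, so $\max_{j,m}|\gamma_{jm}|$ has $L^p$ norm $\sqrt p\,\tilde O(\varepsilon)$. The same bound follows for the length of the gradient.

The Maurey–Pisier inequality [14] states that $\|h-\mathbb Eh\|_{L^p}\le C\sqrt p\,\big\|\|\nabla h\|\big\|_{L^p}$ for a smooth function $h$ of a standard Gaussian vector. This gives the first bound. For $t=1_m$, the gradient bound gains a factor $\|B^T1_m\|=\tilde O(\sqrt{R/M})$. Summing squares over $m$ gives the second bound.

(b) Let $\theta,\theta'$ be jointly Gaussian with covariance $\varrho$. With the marginals fixed, the first two derivatives of $\mathbb E[g(\theta)g(\theta')]$ in $\varrho$ are $\mathbb E[g'(\theta)g'(\theta')]$ and $\mathbb E[g''(\theta)g''(\theta')]$. Therefore

$$\mathrm{Cov}(g(\theta),g(\theta'))=\varrho\,\mathbb Eg'(\theta)\,\mathbb Eg'(\theta')+O(\varrho^2).$$

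Edges in different layers are conditionally independent. Together with (9), this gives, for $m\ne m'$,

$$\mathbb E[Y^1_mY^l_{m'}]=\big(L^1(L^l)^T\big)_{mm'}+\tilde O(\tau^2/M),\qquad L^l_{mr}=\frac{4B_{mr}}{w_{lm}|J_l|}\sum_{j\in J_l}\dot g_{jm}\alpha_{jr}.$$

The error terms have total Frobenius norm $\tilde O(\tau^2)$. By Lemma 2, $\|L^l-BD_l\|_F\le\tilde O(\varepsilon R^{-1/2})\|B\|_F=\tilde O(\varepsilon)$. Since $\|BD_l\|\le C$, the claim follows. ∎

## Appendix C: Proof of Theorem 2

All bounds in this proof hold with overwhelming probability. Fix $S,I,J$. Each contains at least $cn$ vertices of every community. Put $\mu_k=B(c_k*\bar\alpha_J)$.

Up to entrywise error $\tilde O(n^{-1/2})$, the vector $\bar\alpha_J$ is a convex combination $\bar c$ of the centers, with weights bounded below. For $k\ne l$, both $\bar c_r$ and $c_{kr}-c_{lr}$ have bounded densities. With probability at least $1/2$, both exceed a small constant in absolute value. These events are independent over $r$, so

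$$\|\mu_k-\mu_l\|\ge c\sqrt R.$$

By Lemma 1, the rows $I$ of $F^J$ differ from the matrix with rows $\mu_{\psi_i}$ by at most

$$C\sqrt n+\tilde O(\tau^2\sqrt{nR})=\tilde O(\varepsilon\sqrt{nR})$$

in operator norm. The latter matrix has rank at most $K$, so its product with $I-UU^T$ has norm at most twice this bound. Each $\mu_k$ occurs in at least $cn$ rows. Hence $\|(I-UU^T)\mu_k\|=\tilde O(\varepsilon\sqrt R)$.

Passing from $U$ to $U^\circ$ removes at most $KM/R$ rows, and the entries of $\mu_k$ are $\tilde O(\sqrt{R/M})$. Thus $\|(U-U^\circ)^T\mu_k\|=\tilde O(1)$. The $K$ points $(U^\circ)^T\mu_k$ are therefore at mutual distance at least $c\sqrt R$.

For $i\in S$,

$$F_i^J-\mu_{\psi_i}=B(e_i*\bar\alpha_J)+\mathcal N_i+\Xi_i.$$

The matrix $U$ is computed without vertex $i$. After multiplication by $(U^\circ)^T$, the first term is $\tilde O(1)$ by Gaussian tails, and the third is $\tilde O(1)$ by Lemma 1. The second is $\tilde O(\tau^2\sqrt R)$. Every point is thus within $o(\sqrt R)$ of its community's center, and single linkage is exact on $S$. Any two vertices lie together in some $S$, so the merged partition is exact. ∎

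## Appendix D: Proof of Theorem 1

By Theorem 2, it suffices for (a) to analyze Steps 2–6 with the true communities. Write $\eta=\kappa^{-1/2}+\eta_n$, where $\eta_n\to0$ slowly enough to dominate each $o(1)$ below. By the choice of $\kappa_0$, we may assume that $\eta$ is smaller than any required constant.

### D.1 The subspace

Stack (8), with $l=1$, over the pairs in $I_1$. The first term gives a matrix whose row space is the column space of $B$, and whose $R$-th singular value is at least $c\sqrt n$. The third term gives a matrix of norm at most $C\sqrt{n/\kappa}$, by Lemmas 1 and 2.

For the second term, apply (M2) to the centered versions of $\rho^1(\rho^1)^T$. Lemma 3(a) gives $H=\tilde O(\varepsilon^2R)$ and $\sigma^2=\tilde O(\varepsilon^4nR)$, and bounds each mean by $\tilde O(\varepsilon^2)$. The stacked matrix therefore has norm $\tilde O(\varepsilon\sqrt n)$.

By Wedin's theorem, there is an orthogonal matrix $O_*$ with $\|V-BO_*\|\le C\eta$. Trimming removes at most $M/\log n$ rows, on which $B$ has norm $o(1)$. Hence $B^TV_h=\frac12O_*+O(\eta)$ in operator norm, for $h=1,2$. Define

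$$P=V_1^TBD_1^2,\qquad Q=B^TV_2.$$

Both matrices and their inverses have bounded norm, and

$$\|VQ^{-1}-2B\|\le C\eta.\tag{10}$$

### D.2 The coordinates

Condition on $\mathcal F$ and $V$. For a pair in $I_2$, put $x=V_1^TY^1$ and $y^l=V_2^TY^l$. For unit $a$, the vector $t=V_ha$ satisfies the conditions of Lemma 1. By (8) and Lemmas 1–3, the vectors $x$ and $y^l$ satisfy the moment hypothesis of Proposition 1 with $L=\tilde O(1)$.

Let $T_l=\mathbb Ex(y^l)^T$ and $\Lambda=\mathrm{diag}(\lambda_r)$. Lemma 3(b) gives

$$T_1=PQ+\Delta_1,\qquad T_2+\mathrm iT_3=P\Lambda Q+\Delta_2,\qquad\|\Delta_1\|_F+\|\Delta_2\|_F=\tilde O(\varepsilon).$$

Applying (M2) with $H=\tilde O(R)$ and $\sigma^2=\tilde O(nR)$ gives

$$\|\hat T_1-PQ\|=\tilde O(\varepsilon).\tag{11}$$

Call $r$ *isolated* if $\sum_{q\ne r}|\lambda_q-\lambda_r|^{-2}\le R(\log n)^2$. The $\lambda_q$ are independent and bounded, and have bounded densities in the plane. The probability that another one lies within $R^{-1/2}/\log n$ of $\lambda_r$ is $O((\log n)^{-2})$. The terms at larger distance have expected sum $O(R\log n)$. By Markov's inequality, all but $o(R)$ indices are isolated, with probability tending to one.

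Put $h=R^{-1/2}(\log n)^{-2}$ and $z_r=\lambda_r+h$. If $r$ is isolated and $q\ne r$, then $|\lambda_q-z_r|\ge|\lambda_q-\lambda_r|/2\ge h$. Consequently,

$$\big\|-h(\Lambda-z_r)^{-1}-1_r1_r^T\big\|_F\le2/\log n.\tag{12}$$

Define $T(z)=T_2+\mathrm iT_3-zT_1$, and define $\hat T(z)$ in the same way. Then

$$T(z_r)=P(\Lambda-z_r)(I+H_r)Q,\qquad H_r=(\Lambda-z_r)^{-1}P^{-1}(\Delta_2-z_r\Delta_1)Q^{-1}.$$

Let $v_q$ be the sum of the squared norms of the $q$-th rows of $P^{-1}\Delta_1$ and $P^{-1}\Delta_2$. Then $\sum_qv_q=\tilde O(\varepsilon^2)$, and $\|H_r\|_F^2\le C\sum_qv_q|\lambda_q-z_r|^{-2}$.

The points $z_r$ with $r$ isolated are at distance at least $h$ from one another and from each $\lambda_q$. By comparing areas, the $k$-th nearest of them to $\lambda_q$ is at distance at least $ch\sqrt k$. It follows that

$$\frac1R\sum_{r\text{ isolated}}\|H_r\|_F^2\le\frac{C\log n}{Rh^2}\sum_qv_q=\tilde O(\varepsilon^2).$$

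So, apart from $o(R)$ indices, $r$ is isolated and $\|H_r\|_F=o(1)$ uniformly. For each such $r$, (12) gives

$$\big\|-hT(z_r)^{-1}-Q^{-1}1_r1_r^TP^{-1}\big\|_F=o(1).$$

In particular, $\|T(z_r)^{-1}\|_F\le C/h=\tilde O(\sqrt R)$.

Now apply Proposition 1 with $y=y^2+\mathrm iy^3-z_ry^1$, $N\asymp n$, $\delta=\tilde O(\varepsilon)$ and $t=\sqrt\delta$. Combined with (11), it shows that with probability $1-o(1)$, uniformly in $r$,

$$-h(\hat N-z_r)^{-1}=-h\,\hat T(z_r)^{-1}\hat T_1=Q^{-1}1_r1_r^TQ+o(1)\tag{13}$$

in operator norm. By Markov's inequality, with probability tending to one, (13) holds simultaneously for all but $o(R)$ indices.

The matrix $Q^{-1}1_r1_r^TQ$ is a rank-one projection of bounded norm. Its resolvent is bounded on the circle of radius $1/2$ about $1$. The Riesz projection of the left side of (13) for that circle is therefore within $o(1)$ of it, and has rank one. Hence $\hat N$ has a simple eigenvalue whose eigenvector is at angle $o(1)$ to $Q^{-1}1_r$.

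Different indices give different eigenvectors, because $Q$ is well conditioned. By (10), the corresponding real vectors in Step 4 are within $C\eta$ of $\pm B1_r$. The other $o(R)$ vectors have norm one. Finally, $B$ is within $O(\varepsilon)$ of a matrix with orthonormal columns. After reordering, there are thus signs $\sigma_r$ such that

$$\sum_r\|\hat b_r-\sigma_rB1_r\|^2\le CR\eta^2.\tag{14}$$

### D.3 The embedding

Changing the sign of a column of $\alpha$ does not change $\Theta$, so assume that $c_{1r}>0$ for all $r$. Put $\Gamma=E/\sqrt n$.

Centering within communities removes the centers from $\alpha$, and changes $\Gamma$ by $o(1)$ in norm. By Lemma 1, $W^l-\Gamma D_lB^T$ is the sum of a matrix of operator norm $O(\eta)$ and a matrix of Frobenius norm $o(\sqrt R)$. Define

$$d_r=\eta+\|\hat b_r-\sigma_rB1_r\|+\sum_{l\le K}\|W^l\hat b_r-\sigma_rc_{lr}\Gamma1_r\|.$$

Since $\|\hat B\|=1$, (14) gives $\sum_rd_r^2\le CR\eta^2$. Since $c_{1r}\ge1/C_1$,

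$$\|f_r-\sigma_r\Gamma1_r\|\le Cd_r,\qquad|\hat c_{lr}-c_{lr}|\le Cd_r.$$

It remains to check the signs. Multiply the sum defining $\hat\sigma_r$ by $4\sqrt R/(s_n\tau n\sqrt M)$. Split it into the contributions of $\frac12+\frac\theta4$, of the rest of $g(\theta)$, and of the edge noise.

The vector $f_r$ sums to zero on each community. The first contribution is therefore

$$\sum_q\Big(\sum_{i\in N_2}f_{ri}\Gamma_{iq}\Big)\Big(\sum_{j\in N_3}f_{rj}\Gamma_{jq}\Big)(B^T\hat b_r)_q=\sigma_r\frac{|N_2||N_3|}{n^2}+O(d_r).$$

Indeed, as vectors indexed by $q$, the three factors are bounded and lie within $Cd_r$ of $\sigma_r|N_2|n^{-1}1_r$, $\sigma_r|N_3|n^{-1}1_r$ and $\sigma_r1_r$.

The tensors $f_r\otimes f_r\otimes\hat b_r$ are orthonormal. By Bessel's inequality, the squares of the second contributions sum to $\tilde O(\tau^4R)$.

The vectors $f_r$ and $\hat b_r$ use only edges with an endpoint in $N_1$. Given those edges, the weights $\omega$ and the latent variables, the third contribution is centered with variance at most $CR/(s_n\tau^2n^2M)\le C/n$.

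It follows that $\hat\sigma_r\ne\sigma_r$ for at most $CR\eta^2$ indices, with probability tending to one. The columns of $\alpha$ and $\hat\alpha$ have norm at most $C\sqrt n$, and those of $\beta$ and $\hat\beta$ at most $C\sqrt M$. Hence

$$\|\hat\alpha-\alpha\|_F^2\le CnR\eta^2,\qquad\|\hat\beta-\beta\|_F^2\le CMR\eta^2.\tag{15}$$

### D.4 The network

The columns of $\hat\beta$ are orthogonal, so (15) gives

$$\|\Theta(\hat\alpha,\hat\beta)-\Theta(\alpha,\hat\beta)\|_F^2=\frac{\tau^2M}R\sum_r\big\|\hat\alpha_{\cdot r}\hat\alpha_{\cdot r}^T-\alpha_{\cdot r}\alpha_{\cdot r}^T\big\|_F^2\le C\tau^2n^2M\eta^2.$$

For any $x\in\mathbb R^R$, the matrix $\alpha\,\mathrm{diag}(x)\alpha^T$ differs from a block-constant matrix by

$$E\,\mathrm{diag}(x)\alpha^T+(\alpha-E)\,\mathrm{diag}(x)E^T.$$

This has Frobenius norm at most $Cn\|x\|$, since $\|E\|\le C\sqrt n$. Taking $x=\hat\beta_m-\beta_m$ and summing over $m$ gives

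$$\|(\mathrm{Id}-\mathcal K)\Theta(\alpha,\hat\beta-\beta)\|_F^2\le C\tau^2n^2M\eta^2.$$

In $\mathcal K(4\mathcal A/s_n-2-\Theta)$, the nonlinearity contributes squared norm $\tilde O(\tau^6n^2M)$. The edge noise contributes expected squared norm at most $CM/s_n\le C\tau^2n^2M/R$. Both are $o(\tau^2n^2M)$. Together with (15), this proves (a).

### D.5 The lower bound

We use the van Trees argument. Fix $i\ne j$ and $m$. If $M\le n$, let $\partial$ denote differentiation with respect to $e_i$ in the direction $d=e_j*\beta_m$. If $M>n$, let it denote differentiation with respect to $\beta_m$ in the direction $d=e_i*e_j$. In both cases $d$ does not depend on the variable being moved.

Let $\mathcal S$ be $\partial$ applied to the logarithm of the joint density of the latent variables and $\mathcal A$. Integration by parts gives, for any estimator of finite risk,

$$\mathbb E\big[(\tilde\theta_{ijm}-\theta_{ijm})\mathcal S\big]=\mathbb E\,\partial\theta_{ijm}=\tau\sqrt R.$$

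An edge has Fisher information at most $s_n$ about its logit. Therefore

$$\mathbb E\mathcal S^2\le\mathbb E\|d\|^2+s_n\sum_{i'\le j',\,m'}\mathbb E(\partial\theta_{i'j'm'})^2.$$

At most $nn_*$ summands are nonzero. Except for the entry $(i,j,m)$ itself, each derivative is $\tau R^{-1/2}$ times a sum of $R$ independent centered variables of bounded variance. The exceptional entry has second moment $O(\tau^2R)$. Hence

$$\mathbb E\mathcal S^2\le R+Cs_n\tau^2(nn_*+R)\le CR(1+\kappa).$$

By Cauchy–Schwarz, $\mathbb E(\tilde\theta_{ijm}-\theta_{ijm})^2\ge c\tau^2/(1+\kappa)$. Summing over the entries proves (b). ∎

## Appendix E: Proof of Theorem 3

We use the following result of [15]. Suppose that, given a random vector $p$ with entries in $[p_-,p_+]\subset(0,1)$, the observations are independent $\mathrm{Bernoulli}(p_e)$. Let $\chi$ be a bounded function of $p$. Then every polynomial $f$ of degree at most $D$ satisfies

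$$(\mathbb Ef\chi)^2\le\mathbb Ef^2\sum_{|S|\le D}\frac{\mathrm{cum}\big(\chi,(p_e)_{e\in S}\big)^2}{\big(p_-(1-p_+)\big)^{|S|}},\tag{16}$$

where $\mathrm{cum}$ is the joint cumulant and $S$ ranges over sets of entries.

Fix $r$. Condition on all other columns of $\alpha$ and $\beta$, and on the absolute values in column $r$. Only independent uniform signs remain. For $e=(i,j,m)$, put $\chi_e=\operatorname{sign}(\alpha_{ir}\alpha_{jr}\beta_{mr})$.

With overwhelming probability, the absolute values are at most $\log n$, and the other columns contribute at most $1/2$ to each logit. On this event,

$$p_e\in[s_n/4,3s_n/4],\qquad p_e=\bar p_e+t_e\chi_e,\qquad|t_e|\le\tfrac14s_n\tau R^{-1/2}(\log n)^3,$$

where $\bar p_e$ and $t_e$ are fixed by the conditioning.

Take $\chi=\chi_{121}$ in (16), and put $\lambda=s_n\tau^2(\log n)^6/R$. The empty set contributes zero. A joint cumulant of $k+1$ signs has absolute value at most $(k+1)^{k+1}$. By multilinearity, a set of size $k\ge1$ contributes at most $\lambda^k(k+1)^{2k+2}$.

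By sign symmetry, the contribution is zero unless every vertex and every layer occurs an even number of times among $(1,2,1)$ and the triples of $S$. In that case there are at most $k-1$ vertices other than $1$ and $2$, and at most $(k-1)/2$ layers other than $1$. So at most $(n\sqrt M)^{k-1}(k+1)^{3k}$ sets of size $k$ contribute. The sum in (16) is thus at most

$$\lambda\sum_{k=1}^D\big(\lambda n\sqrt M\big)^{k-1}(k+1)^{5k+2}\le C\lambda.$$

Here we used $\lambda n\sqrt M\le\frac12(D+1)^{-12}$, and $5k+2\le12(k-1)$ for $k\ge2$.

Now remove the conditioning, and apply Cauchy–Schwarz on the exceptional event. This gives

$$|\mathbb E[f\,\alpha_{1r}\alpha_{2r}\beta_{1r}]|\le\big(\tilde O(\tau R^{-1/2})+n^{-10}\big)\|f\|_{L^2}.$$

Summing over $r$ yields $|\mathbb E[f\theta_{121}]|=o(\tau)\|f\|_{L^2}$. Since $\mathbb E\theta_{121}^2=\tau^2$, we conclude that $\mathbb E(f-\theta_{121})^2\ge(1-o(1))\tau^2$. ∎
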